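# Large Covariance Matrix Estimation without a Fourth Moment: Minimax Rates via One-Sided Clipping

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the minimax rates for estimating a $d\times d$ covariance matrix with $k$ nonzero entries per row from $n$ observations that have only $p\in(2,4)$ moments. No elliptical shape is assumed. If all one-dimensional projections have bounded $p$-th moments, the Frobenius rate is $\sqrt d\,(k\log d/n)^{1-2/p}$ for $k\le\sqrt d$, and the spectral rate is $(\min\{d,k^{(3p-4)/(2p-4)}\log d\}/n)^{1-2/p}$. We also obtain sharp rates when projections have fewer moments than coordinates, down to the case where only the spectrum is bounded. The sparse rates are attained in polynomial time by clipping one factor of each product instead of the product itself. Regularized Huber's M-estimation and thresholding of a Huber pilot both miss these rates by a power of $k$, for every choice of their parameters.**

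Keywords: Heavy-tailed distribution, infinite kurtosis, sparsity, minimax rate, M-estimation

## I. Introduction

Covariance matrices are the basic input to portfolio selection, array processing and dimension reduction. In these applications the dimension $d$ often exceeds the sample size $n$, and the sample covariance matrix is then inconsistent.

Sparsity restores consistency. Suppose each row has at most $k$ nonzero entries and the data are sub-Gaussian. Thresholding [2], [3] then has error $\sqrt{dk\log d/n}$ in Frobenius norm and $k\sqrt{\log d/n}$ in spectral norm. These rates are minimax optimal in high dimensions [4].

Real data are often far from sub-Gaussian. Estimated tail indices of asset returns typically lie between two and five [5]. The covariance therefore exists, but the fourth moment may not.

Most tail-robust covariance estimators nevertheless require four moments [6]–[8]. Results with $p\in(2,4)$ moments are available for unstructured matrices [9], [10]. There the rate $(d/n)^{1-2/p}$ appears up to logarithms [10], and one needs $n\gtrsim d$.

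For sparse matrices, the usual method has two steps: compute a pilot estimator with small entrywise error, then threshold it [11]. With $p<4$ moments the pilot has error $(\log d/n)^{1-2/p}$ [11, Proposition 6]. The resulting Frobenius and spectral bounds are
$$\sqrt{dk}\,(\log d/n)^{1-2/p}\qquad\text{and}\qquad k\,(\log d/n)^{1-2/p}.\tag{1}$$
Faster rates are known under elliptical or pair-elliptical models [12]–[14]. To our knowledge, (1) is the best published guarantee without such a model.

Yu, Wei and Zhao [1] argue that treating robustness and sparsity separately accumulates error. They merge the two steps into one $\ell_1$-penalized Huber program. Under their fourth-moment assumption, however, both approaches already have the sub-Gaussian rate. We study the regime below four moments, where a loss in rate does occur. It comes from applying the robust loss to *products* of coordinates, and merging the two steps does not remove it.

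### A. Contributions

- We prove matching upper and lower bounds in Frobenius, entrywise $\ell_1$ and spectral norm. In Frobenius norm, $n\asymp k\log d$ observations suffice for every $p>2$, as in the Gaussian case. In spectral norm, with $p$ moments in every direction, the Gaussian requirement $k^2\log d$ becomes $k^{(3p-4)/(2p-4)}\log d$.
- We give a polynomial-time estimator that needs neither the moment orders nor the scale. In Frobenius norm it improves on (1) even if the only assumption added to coordinatewise moments is a bounded spectrum.
- We prove that no choice of parameters improves on (1), either for the penalized Huber estimator of [1] or for a thresholded Huber pilot.

### B. Organization

Section II reviews Huber's M-estimation. Sections III and IV describe the proposed estimator. Section V gives the minimax rates, and Section VI gives the lower bound for Huber-type estimators. Section VII concludes. All proofs are in the Appendix.

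### C. Notation

For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the Frobenius norm, the spectral norm and the sum of absolute entries. For a random variable, $\|Z\|_{L^a}=(\mathbb E|Z|^a)^{1/a}$. The true covariance is $\Sigma^*$, its $j$-th row is $\Sigma_j^*$, and $\mathbf 1$ is the all-one vector. We write $L=\log d$ and $\psi_T(u)=\operatorname{sign}(u)\min\{|u|,T\}$.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$ unless stated otherwise. Throughout, $d\ge C$ and $n\ge CL$ for a sufficiently large $C$.

## II. Prior Art: Huber's M-Estimation

### A. One-step and two-step estimators

Let $x_1,\dots,x_n$ be independent copies of $x\in\mathbb R^d$. For $i<i'$, put $z^{ii'}_{jl}=(x_{ij}-x_{i'j})(x_{il}-x_{i'l})/2$. The Huber score of entry $(j,l)$ is
$$F_{jl}(\theta)=\binom n2^{-1}\sum_{i<i'}\psi_\alpha(z^{ii'}_{jl}-\theta).$$
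It is nonincreasing and 1-Lipschitz.

The pilot of [6] is a root of $F_{jl}$. A two-step estimator applies a generalized thresholding rule [3] at level $\lambda$ to this root. The one-step estimator [1, (4)] minimizes the corresponding Huber loss plus $\lambda|\theta|$ for each $j\ne l$.

Let $H_{jl}$ be the largest modulus of a root of $F_{jl}$. Both estimators satisfy, for $j\ne l$,
$$|F_{jl}(0)|-\lambda\le|\widehat\Sigma_{jl}|\le H_{jl},\qquad \widehat\Sigma_{jl}=0\ \text{ if } H_{jl}<\lambda.\tag{2}$$
For the two-step estimator, this holds because every root has modulus at least $|F_{jl}(0)|$. For the one-step estimator, it follows from the optimality condition $F_{jl}(\widehat\Sigma_{jl})\in\lambda\,\partial|\widehat\Sigma_{jl}|$. We call any estimator satisfying (2) *Huber-type*.

### B. A bias interpretation

Clipping a product at level $\alpha$ creates a bias of order $\alpha^{1-p/2}$. For skewed data, this bias can appear in every entry at once, so it is paid for each of the $k$ entries retained in a row. The level $\alpha$ must then be high, which leaves a large variance.

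## III. Problem Formulation

We seek a robustification whose bias is small in Euclidean norm over a *whole row*. Let $y=(x-x')/\sqrt2$, where $x'$ is an independent copy of $x$. Then $\Sigma_j^*=\mathbb E[y_jy]$. If we clip only the scalar $y_j$, the bias in direction $v$ is
$$\mathbb E\big[(y_j-\psi_T(y_j))\langle y,v\rangle\big].\tag{3}$$
This expression involves a single projection of $y$, so it has a bound that does not depend on the dimension. We can therefore clip more heavily in a denser row.

### A. The proposed estimator

Form the differences $y_i=(x_{2i}-x_{2i-1})/\sqrt2$ and split them into three folds of size $N=\lfloor n/6\rfloor$. Let $\mathrm{MoM}_f$ be the median of $B=\lceil40L\rceil$ block means on fold $f$.

Let $T_{j,r}$ be the $r$-th largest value of $|y_{ij}|$ on fold 1, and define
$$z_{j,r}=\Big(\mathrm{MoM}_2\big[\psi_{T_{j,r}}(y_j)\,y_l\big]\Big)_{l\le d}.\tag{4}$$
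A *candidate* for row $j$ keeps the $t$ entries of $z_{j,r}$ of largest modulus and sets the rest to zero. The third fold selects $r$ and $t$ jointly.

*Remark 1.* The expression $\psi_T(y_j)y$ has the form of a Huber regression score [15]. Here it estimates a covariance row, and the best clipping level depends on the sparsity of that row.

## IV. Computational Algorithm

The only input besides the data is an upper bound $\bar k$ on the row sparsity. Step 2 is the minimum-distance selection rule [16], and Step 3 is the symmetrization of [17].

**Algorithm 1: One-sided clipping.**

1. For each row $j$, compute the candidates for all $r\in\{B,2B,4B,\dots\}$ with $r\le\min\{N,dB\}$ and all $t\in\{0,1,2,4,\dots\}$ with $t<2\bar k$.
2. Let $\mathcal U_j$ be the set of differences of distinct candidates, normalized to unit length. Choose a candidate $\widehat\theta_j$ minimizing
$$\max_{u\in\mathcal U_j}\big|\langle\theta,u\rangle-\mathrm{MoM}_3[y_j\langle y,u\rangle]\big|.$$
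3. Set $\widehat\Sigma_{jl}=\widehat\Sigma_{lj}$ to whichever of $\widehat\theta_{jl}$ and $\widehat\theta_{lj}$ has smaller modulus.

There are $O(L^2)$ candidates per row, so the running time is $nd^2$ up to logarithmic factors.

If a positive semidefinite output is needed, replace the negative eigenvalues by zero. This does not increase the Frobenius error and at most doubles the spectral error, although it may remove zeros.

## V. Main Results

### A. Assumptions

**Assumption 2** (moments). *For some $2<p\le4$, $2\le q\le p$ and $\sigma>0$, all coordinates $j$ and all unit vectors $v$ satisfy*
$$\|x_j-\mathbb Ex_j\|_{L^p}\le\sigma,\qquad\|\langle x-\mathbb Ex,v\rangle\|_{L^q}\le\sigma.$$

*Remark 3.* For $q=2$, the second condition says only that $\|\Sigma^*\|_2\le\sigma^2$. For $q=p$, it follows from $L^p$–$L^2$ norm equivalence and a bounded spectrum.

**Assumption 4** (sparsity). *Each row of $\Sigma^*$ has at most $k$ nonzero entries.*

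Let $\mathcal P_{p,q}(k)$ be the class of distributions satisfying both assumptions.

**Definition 5.** Set
$$\gamma=1-\frac2p,\qquad\omega=1+\frac2p-\frac2q,\qquad\beta=\frac{1-1/p-1/q}{\omega},$$
and define the *row rate*
$$\rho_k=\min\Big\{1,\ \sqrt k\,(L/n)^\gamma,\ (kL/n)^\beta\Big\}.$$

For $q=p$, this is $\min\{1,(kL/n)^{1-2/p}\}$. For $q=2$, we have $\beta=(p-2)/4$.

When $kL\le n$, the rate can also be written as
$$\rho_k=\sqrt{kL/n}\;\varepsilon_k^{\gamma-1/2},\qquad\varepsilon_k=\max\{L/n,(kL/n)^{1/\omega}\}\le kL/n.\tag{5}$$
Here $\varepsilon_k$ is the optimal fraction of observations to clip. When $kL>n$, we have $\rho_k=1$ and set $\varepsilon_k=1$.

### B. Statistical Theory

The first result is deterministic. It turns row errors into matrix errors.

**Proposition 6.** *Let $e_j=\|\widehat\theta_j-\Sigma_j^*\|_2$. Then $\|\widehat\Sigma-\Sigma^*\|_F\le2(\sum_je_j^2)^{1/2}$. Under Assumption 4 with $\bar k=k$,*
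$$\|\widehat\Sigma-\Sigma^*\|_2\le2\sqrt{3k}\max_je_j,\qquad\|\widehat\Sigma-\Sigma^*\|_1\le\sqrt{3dk}\,\|\widehat\Sigma-\Sigma^*\|_F.$$

The next two results control the row errors.

**Lemma 7** (one-sided clipping). *Let Assumption 2 hold with $\sigma=1$. Suppose $\Pr(|y_j|>T)\lesssim\varepsilon$ and $T\lesssim\varepsilon^{-1/p}$. Then the bias $b=\Sigma_j^*-\mathbb E[\psi_T(y_j)y]$ and the clipped products satisfy*
$$\|b\|_2\lesssim\varepsilon^{1-1/p-1/q},\qquad\|b\|_\infty\lesssim\varepsilon^\gamma,\qquad\max_l\|\psi_T(y_j)y_l\|_{L^2}\lesssim\varepsilon^{\gamma-1/2}.$$

**Proposition 8.** *Let Assumption 2 hold. Suppose row $j$ has at most $k_j$ nonzero entries, where $1\le k_j\le\bar k$. With probability at least $1-1/d$, for all $j$,*
$$e_j\lesssim\sigma^2(\rho_{k_j}+\zeta),\qquad\zeta=\min\big\{\sqrt{\bar k}\,(L/n)^\gamma,\ (L/n)^{1-1/p-1/q}\big\}.$$

**Theorem 9** (upper bounds). *For every distribution in $\mathcal P_{p,q}(k)$, Algorithm 1 with $\bar k=k$ satisfies, with probability at least $1-1/d$,*
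$$\|\widehat\Sigma-\Sigma^*\|_F\lesssim\sigma^2\sqrt d\,\rho_k,\qquad\|\widehat\Sigma-\Sigma^*\|_1\lesssim\sigma^2d\sqrt k\,\rho_k,\qquad\|\widehat\Sigma-\Sigma^*\|_2\lesssim\sigma^2\sqrt k\,\rho_k.$$
*Suppose instead that Assumption 2 holds with $q=p$ and that $\Sigma^*$ has at most $s\ge d$ nonzero entries in total. Then the tuning-free choice $\bar k=d$ gives, with the same probability,*
$$\|\widehat\Sigma-\Sigma^*\|_F\lesssim\sigma^2\sqrt d\,\Big(\frac{s\log d}{dn}\Big)^{1-2/p}.\tag{6}$$

At $p=4$, (6) is the rate $\sqrt{s\log d/n}$ of [1]. For $q=p<4$, the theorem improves both bounds in (1) by the factor $k^{2/p-1/2}$. No estimator does better.

**Theorem 10** (minimax lower bounds). *Let $p<4$ and $k\ge k_0$, where $k_0$ is an absolute constant. For every estimator and each statement below, there is a distribution in $\mathcal P_{p,q}(k)$ under which the statement holds with probability at least $1/5$.*

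*(i) If $k\le\sqrt d$, then $\|\widehat\Sigma-\Sigma^*\|_F\gtrsim\sigma^2\sqrt d\,\rho_k$ and $\|\widehat\Sigma-\Sigma^*\|_1\gtrsim\sigma^2d\sqrt k\,\rho_k$.*

*(ii) If $d\ge kn$, then $\|\widehat\Sigma-\Sigma^*\|_2\gtrsim\sigma^2\min\{1,\sqrt k\,\rho_k\}$.*

*(iii) If $q=p$, then $\|\widehat\Sigma-\Sigma^*\|_2\gtrsim\sigma^2\min\{1,(d/n)^\gamma,\sqrt k\,\rho_k\}$.*

The zero estimator has spectral error at most $\sigma^2$, so (i) and (ii) are sharp. Part (iii) is sharp as well.

**Corollary 11.** *Let $q=p<4$ and $k_0\le k\le d$. At confidence level $0.9$, the minimax spectral error over $\mathcal P_{p,p}(k)$ is of order*
$$\sigma^2\Bigg(\frac{\min\big\{n,\ d,\ k^{\frac{3p-4}{2p-4}}\log d\big\}}{n}\Bigg)^{1-2/p}.$$

The lower bounds build on two known devices. One is to place the signal in a rare mixture component [18], [19]. The other is the row-by-row mixture test of Cai and Zhou [4].

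These do not combine directly. The hard matrices are adjacency matrices of sparse random graphs. Their top singular value has order $k$, while the others have order $\sqrt k$, and a rare component cannot carry the top one without violating the moment bound. We therefore split the matrix between *two* components. The centered adjacency matrix goes into a component observed about $k\log d$ times. Its rank-one mean goes into a component observed at most about $d$ times. Neither part is sparse, but their sum is. A related spectral-gap construction is used in [20] as a counterexample to one sparse PCA algorithm.

## VI. A Lower Bound for Huber-Type Estimators

The gap between (1) and Theorem 9 is a property of the estimators, not of their analysis.

**Theorem 12.** *Let $p<4$ and $k_0\le k\le d^{1/3}$. Fix any $\alpha\in(0,\infty]$, any $\lambda\ge0$ and any estimator satisfying (2). Each of the bounds*
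$$\|\widehat\Sigma-\Sigma^*\|_F\gtrsim\sigma^2\sqrt d\min\{1,\sqrt k\,(L/n)^\gamma\},\qquad\|\widehat\Sigma-\Sigma^*\|_2\gtrsim\sigma^2\min\{1,k(L/n)^\gamma\}$$
*holds with probability at least $1/2$ under some distribution in $\mathcal P_{p,p}(k)$.*

The parameters may depend on $n,d,k,p$ and $\sigma$. In particular, the one-step estimator has no advantage in rate over the two-step bounds (1). Table I compares the resulting sample sizes.

**Table I.** Sample size, in units of $\log d$, needed for an error that is a small constant multiple of $\sigma^2$, when $d$ is large.

| Loss | Sub-Gaussian | Minimax, $q=p$ | Minimax, $q=2$ | Huber-type (at least) |
|---|---|---|---|---|
| Frobenius$/\sqrt d$ | $k$ | $k$ | $k$ | $k^{p/(2p-4)}$ |
| Spectral | $k^2$ | $k^{(3p-4)/(2p-4)}$ | $k^{p/(p-2)}$ | $k^{p/(p-2)}$ |

With three moments in every direction, the optimal requirements are $k$ and $k^{5/2}$. Huber-type estimators need at least $k^{3/2}$ and $k^3$.

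## VII. Conclusion

Below four moments, robustness and sparsity interact at the level of rates. The optimal rates are attained by clipping one factor of each product, at a level matched to the sparsity of the row.

Three questions remain. We have not determined the spectral rate when $q<p$ and $d<kn$. Our estimator for the unstructured term $(d/n)^\gamma$ in Corollary 11 takes exponential time. Finally, Theorem 12 concerns nonrandom parameters and does not cover the positive-definite variants in [1].

## Appendix A: Proofs of Statistical Theory

By scaling, we take $\sigma=1$. The vector $y$ then satisfies Assumption 2 with constant $\sqrt2$.

### A. Technical Lemmata

**Lemma 13** (median of means; see [21]). *Let $1<a\le2$. With probability at least $1-e^{-B/8}\ge1-d^{-5}$,*
$$|\mathrm{MoM}[Z]-\mathbb EZ|\le C\|Z\|_{L^a}(B/N)^{1-1/a}.$$

*Proof:* By the von Bahr–Esseen and Markov inequalities, each block mean violates the bound with probability at most $1/4$. Apply Hoeffding's inequality to the number of such blocks. ∎

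**Lemma 14.** *Let $\theta$ have at most $t$ nonzero entries, and let $\widehat S$ index the $t$ entries of $z$ of largest modulus. Then $\|z_{\widehat S}-\theta\|_2\le3\max_{|J|\le t}\|(z-\theta)_J\|_2$.*

*Proof:* Let $S$ be the support of $\theta$. The left side is at most
$$\|(z-\theta)_{\widehat S}\|_2+\|(z-\theta)_{S\setminus\widehat S}\|_2+\|z_{S\setminus\widehat S}\|_2.$$
The last term is at most $\|z_{\widehat S\setminus S}\|_2=\|(z-\theta)_{\widehat S\setminus S}\|_2$. ∎

From now on, $\delta=1/500$ and $C_0=4/\delta$. The next lemma uses the barrier method of [22], applied to random rows as in [9].

**Lemma 15.** *Let $\Xi\in\mathbb R^{D\times D}$ have i.i.d. rows $\xi$ with $\mathbb E\xi\xi^T\preceq\pi I$. Then $\Pr(\|\Xi\|_2^2\le C_0\pi D)\ge(1-\delta)^D$.*

*Proof:* Put $\Phi_u(M)=\operatorname{tr}(uI-M)^{-1}$ and $\Delta=2\pi/\delta$. Suppose that $M\prec uI$ and $\Phi_u(M)\le1/\Delta$. This holds initially, with $M=0$ and $u=D\Delta$.

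Let $G=((u+\Delta)I-M)^{-1}$ and
$$U=\frac{\xi^TG^2\xi}{\Delta\operatorname{tr}G^2}+\xi^TG\xi.$$
Since $\mathbb EU\le2\pi/\Delta=\delta$, we have $U<1$ with probability at least $1-\delta$. In that case $M+\xi\xi^T\prec(u+\Delta)I$, and the Sherman–Morrison formula gives
$$\Phi_{u+\Delta}(M+\xi\xi^T)=\operatorname{tr}G+\frac{\xi^TG^2\xi}{1-\xi^TG\xi}\le\operatorname{tr}G+\Delta\operatorname{tr}G^2\le\Phi_u(M).$$
After $D$ successful steps, the barrier is $2D\Delta=C_0\pi D$. ∎

**Lemma 16.** *Let $\xi,\xi'\in\mathbb R^D$ be independent, with i.i.d. centered Bernoulli$(\pi)$ coordinates. Suppose $D\ge4$, $\pi\le D^{-1/2-\eta}$, $\|\Omega\|_2\le1$ and $0<t\le(\eta/8)\log D$. Then*
$$\mathbb E\exp(t\,\xi^T\Omega\xi')\le\exp(4D^{-\eta}).$$

*Proof:* Set $\pi'=\pi e^{4t}\le D^{-1/2-\eta/2}$. We use $|u|\le u^2/(8t)+2t$, and $xe^{x/2}\le e^x-1$ for $x\ge0$. They give
$$\mathbb Ee^{u\xi_1}\le1+\pi\frac{u^2}2e^{|u|}\le1+\pi'\big(e^{u^2/(4t)}-1\big).$$
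The right side is the moment generating function of a Bernoulli$(\pi')$ variable times an independent $\mathcal N(0,1/(2t))$ variable. Replacing the coordinates of $\xi$, and then those of $\xi'$, by such variables can only increase the expectation.

Let $S,S'$ be the supports of the new vectors, and let $s_i\le1$ be the singular values of $\Omega_{SS'}$. Given the supports, the expectation is
$$\prod_i(1-s_i^2/4)^{-1/2}\le\exp\Big(\sum_{j\in S}a_j\Big),\qquad a_j=\sum_{l\in S'}\Omega_{jl}^2.$$
Here $a_j\le1$ and $\sum_{j\le D}a_j\le|S'|$. Averaging over $S$ gives at most $\exp(2\pi'|S'|)$. Averaging over $S'$ then gives at most $\exp(4\pi'^2D)$. ∎

An *$(\varepsilon,b)$-layer* is a centered Gaussian mixture component with weight $\varepsilon$ and covariance at most $2(b/\varepsilon)I$.

**Lemma 17** (hard families). *Fix $\eta\in(0,1/2)$. Let $D$ be large and $c$ small, depending on $\eta$. Let $h\ge100$, $b_1>0$ and $\varepsilon_1,\varepsilon_2\in(0,1/2]$ satisfy*
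$$n\varepsilon_1\le ch\log D,\qquad n\varepsilon_2\le cD.$$
*In each case below there is a finite family of laws on $\mathbb R^{2D}$ whose covariances have at most $5C_0h$ nonzero entries per row. Every estimator has the stated error with probability at least $1/5$ under some member.*

*(a) If $h\le\sqrt D$, each law consists of an $(\varepsilon_1,b_1)$-layer and an atom at zero. The Frobenius error is $\gtrsim b_1\sqrt D$ and the $\ell_1$ error is $\gtrsim b_1D\sqrt h$.*

*(b) If $h\le D^{1/2-\eta}$, each law also has an $(\varepsilon_2,b_2)$-layer, with $b_2=b_1\sqrt{h/C_0}$. The spectral error is $\gtrsim b_1\sqrt h$.*

*Proof:* Put $\pi=h/D$ and $\vartheta=(4C_0h)^{-1/2}$. For $\|\Theta\|_2\le1/2$, write
$$\Gamma(\Theta)=\begin{pmatrix}I&\Theta^T\\\Theta&I\end{pmatrix}.$$
It suffices to prove each claim on average over a prior.

**Part (a).** Let $\Xi\in\mathbb R^{D\times D}$ have i.i.d. entries, equal to $\pm1$ with probability $\pi/2$ each and to zero otherwise. Condition on $\|\Xi\|_2^2\le C_0h$. Each row and column then has at most $C_0h$ nonzero entries. The layer is $\mathcal N(0,(b_1/\varepsilon_1)\Gamma(\vartheta\Xi))$.

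Let $\mathbb P$ be the joint law of $\Xi$ and the data. Under a reference law $\mathbb Q$, let $\Xi$ be unconditioned, and draw the data independently using $\Gamma(0)$. By Lemma 15 and convexity of relative entropy,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le D+n\varepsilon_1D.$$

Let $S$ be the support of $\Xi$. Let $\widehat S$ be the set of entries in the lower-left block with $|\widehat\Sigma_{jl}|\ge b_1\vartheta/2$, replaced by $\emptyset$ if it has more than $2C_0hD$ elements. By independence, $\mathbb E_{\mathbb Q}\,\pi^{-|S\cap\widehat S|}\le2^{2C_0hD}$. The Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb P}|S\cap\widehat S|\le\frac{D+n\varepsilon_1D+2C_0hD}{\log(1/\pi)}\le\frac{hD}{100}.$$
Also, $\mathbb P(|S|<hD/2)\le e^{-hD/8}(1-\delta)^{-D}$. Thus $|S\setminus\widehat S|\ge hD/4$ with probability at least $1/2$.

On this event, either $hD/4$ nonzero entries were missed, or $\widehat S$ was replaced and at least $C_0hD$ zero entries were selected. Each such entry has error at least $b_1\vartheta/2$. Both bounds follow.

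**Part (b).** *Step 1: the prior.* Let $A$ be an $R\times D$ matrix of independent Bernoulli$(\pi)$ entries, and let $\Xi=A-\pi\mathbf 1\mathbf 1^T$. Call $A$ *admissible* if $\|\Xi\|_2^2\le C_0h$. An admissible matrix has at most $4C_0h$ ones in each row and column. Deleting a row preserves admissibility.

Let $Z_R$ be the probability of admissibility, and let $\mu_R$ be the law of $A$ given admissibility. Lemma 15 gives $Z_D\ge(1-\delta)^D$. Hence some $R\in(D/2,D]$ satisfies
$$Z_R/Z_{R-1}\ge1-2\delta.\tag{7}$$
Fix this $R$. Draw $A\sim\mu_R$ and, independently, uniform signs $w\in\{\pm1\}^R$. Put
$$\Theta_1=\vartheta\operatorname{diag}(w)\,\Xi,\qquad\Theta_2=\frac{w\mathbf 1^T}{2D}.$$
Both matrices have norm at most $1/2$. For $m=1,2$, layer $m$ is $\mathcal N(0,(b_m/\varepsilon_m)\Gamma(\Theta_m))$, padded with zero coordinates.

Since $b_2/(2D)=b_1\vartheta\pi$, the lower-left block of $\Sigma^*$ is
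$$b_1\Theta_1+b_2\Theta_2=b_1\vartheta\operatorname{diag}(w)A.\tag{8}$$
The diagonal blocks are multiples of the identity, so $\Sigma^*$ has the required sparsity.

*Step 2: no sign can be recovered.* Reveal which component produced each observation. With probability at least $0.98$, the layer counts satisfy $N_m\le100n\varepsilon_m$ for $m=1,2$. Condition on such labels.

Fix a row $i$, and fix the other rows and signs. Let $\mathcal G$ be the set of values $a$ of row $i$ that make $A$ admissible. Let $P_0$ be the law of the data when row $i$ of both $\Theta_1$ and $\Theta_2$ is zero. Let $\Lambda_{\pm,a}$ be the likelihood ratio with respect to $P_0$ when $w_i=\pm1$ and row $i$ equals $a$. Define
$$M_\pm=\mathbb E_a\big[1_{\mathcal G}(a)\Lambda_{\pm,a}\big],$$
where $a$ has unconditioned Bernoulli coordinates.

Consider one observation from layer $m$, and two possible values $\theta,\theta'$ of row $i$ of $\Theta_m$. After whitening the other coordinates, Mehler's formula shows that the two likelihood ratios have inner product
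$$(1-\theta^T\Omega_m\theta')^{-1},\qquad\Omega_m=(I-\Theta_{m,-i}^T\Theta_{m,-i})^{-1}.$$
Here $\|\Omega_m\|_2\le4/3$, so $|\theta^T\Omega_m\theta'|\le1/3$. For $m=2$, the bound improves to $1/(3D)$. Therefore
$$\mathbb E_0M_\pm^2\le e^{N_2/D}\,\mathbb E\max\{1,e^Y\},\qquad Y=2N_1\vartheta^2\,\xi^T\Omega_1\xi',$$
with $\xi,\xi'$ as in Lemma 16.

Since $N_1\vartheta^2\le c\log D$, that lemma gives $\mathbb Ee^{2Y}\le\exp(4D^{-\eta})$. Jensen's inequality gives $\mathbb Ee^Y\ge1$. Hence $\mathbb E(e^Y-1)^2\le\exp(4D^{-\eta})-1$, and
$$\mathbb E_0M_\pm^2\le1+\delta.$$

Now average the other rows over $\mu_{R-1}$ and the other signs uniformly. By (7), $\mathbb E\,\mathbb E_0M_\pm\ge1-2\delta$. Thus $\mathbb E\,\mathbb E_0(M_\pm-1)^2\le5\delta=0.01$.

With respect to the product of $\mu_{R-1}$ and the law of $a$, the prior $\mu_R$ has density $(Z_{R-1}/Z_R)1_{\mathcal G}\ge1_{\mathcal G}$. So every test $\widehat w_i$ satisfies
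$$\Pr(\widehat w_i\ne w_i)\ge\tfrac12\,\mathbb E\,\mathbb E_0\min\{M_+,M_-\}\ge\tfrac12(1-0.1-0.1)=0.4.$$

*Step 3: the spectral error.* Let $\widehat w_i$ be the sign of the $i$-th row sum of the estimated lower-left block. By Chebyshev's inequality and (7), row $i$ of $A$ has fewer than $h/2$ ones with probability at most $0.05$.

The expected fraction of rows with a wrong sign and at least $h/2$ ones is therefore at least $0.98\cdot0.4-0.05>1/3$. This fraction is at least $1/6$ with probability at least $1/5$. On that event, apply the error in the block (8) to the unit vector $\mathbf 1/\sqrt D$:
$$\|\widehat\Sigma-\Sigma^*\|_2^2\ge\frac R{6D}\Big(\frac{b_1\vartheta h}2\Big)^2\gtrsim b_1^2h.\qquad∎$$

### B. Proof of Proposition 6

Let $E_{jl}=|\widehat\theta_{jl}-\Sigma^*_{jl}|$. Then $|\widehat\Sigma_{jl}-\Sigma_{jl}^*|\le E_{jl}+E_{lj}$, which gives the Frobenius bound.

If $\bar k=k$, the error $\widehat\Sigma-\Sigma^*$ is supported on a symmetric pattern with at most $3k$ entries per row. The $\ell_1$ bound follows from the Cauchy–Schwarz inequality.

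Let $E'$ be $E$ restricted to this pattern, and let $J_j$ be the pattern in row $j$. Then
$$\|E'v\|_2^2\le\sum_je_j^2\sum_{l\in J_j}v_l^2\le3k\max_je_j^2\,\|v\|_2^2.$$
The absolute error is bounded entrywise by $E'+E'^T$, which proves the spectral bound. ∎

### C. Proof of Lemma 7

By Hölder's inequality, the modulus of (3) is at most
$$\|y_j\|_{L^p}\|\langle y,v\rangle\|_{L^q}\Pr(|y_j|>T)^{1-1/p-1/q}.$$
This proves the first bound. For a coordinate vector $v$, we may replace $q$ by $p$, which proves the second. Finally,
$$\mathbb E\,\psi_T(y_j)^2y_l^2\le T^{4-p}\,\mathbb E|y_j|^{p-2}y_l^2\lesssim\varepsilon^{1-4/p}=\varepsilon^{2\gamma-1}.\qquad∎$$

### D. Proof of Proposition 8

We first find a candidate $\theta^\circ$ with error $O(\rho_{k_j})$. If $k_jL>n$, the zero vector works, because $\|\Sigma^*\|_2\le1$.

Otherwise, the grid contains a rank $r\asymp N\varepsilon_{k_j}$. Binomial Chernoff bounds show that, with probability at least $1-2e^{-r/6}\ge1-2d^{-5}$,
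$$T_{j,r}\le\sqrt2\,(2N/r)^{1/p},\qquad\Pr(|y_j|>T_{j,r}\mid T_{j,r})\le2r/N.$$
For the first inequality, count the observations above the stated level. For the second, count those at or above the $(1-2r/N)$-quantile; it is trivial if $2r\ge N$.

Condition on fold 1. By Lemmas 7 and 13, outside an event of probability $d^{-4}$,
$$z_{j,r}=\Sigma_j^*-b+g,\qquad\|g\|_\infty\lesssim\varepsilon_{k_j}^{\gamma-1/2}\sqrt{L/n}.$$
Take $t\in[k_j,2k_j)$. Lemma 14 and (5) give
$$\|\theta^\circ-\Sigma_j^*\|_2\lesssim\min\big\{\sqrt{k_j}\,\varepsilon_{k_j}^\gamma,\ \varepsilon_{k_j}^{1-1/p-1/q}\big\}+\rho_{k_j}\lesssim\rho_{k_j}.$$
Indeed, the first term in the minimum equals $\rho_{k_j}$ if $\varepsilon_{k_j}=L/n$, and the second equals $\rho_{k_j}$ otherwise.

Now condition on folds 1 and 2. Each $u\in\mathcal U_j$ has at most $4\bar k$ nonzero entries. With $1/a=1/p+1/q$, Hölder's and Minkowski's inequalities give
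$$\|y_j\langle y,u\rangle\|_{L^{p/2}}\lesssim\sqrt{\bar k},\qquad\|y_j\langle y,u\rangle\|_{L^a}\lesssim1.$$
Since $|\mathcal U_j|\le d^2$, Lemma 13 shows that all validation estimates have error $O(\zeta)$, outside an event of probability $d^{-3}$.

The criterion at $\theta^\circ$ is then $O(\rho_{k_j}+\zeta)$, and so is the criterion at $\widehat\theta_j$. Taking $u$ parallel to $\widehat\theta_j-\theta^\circ$ gives $\|\widehat\theta_j-\theta^\circ\|_2\lesssim\rho_{k_j}+\zeta$. A union bound over $j$ completes the proof. ∎

### E. Proof of Theorem 9

Suppose $\bar k=k$. Then $\zeta\le\rho_k$. This is immediate if $\rho_k=1$ or $\varepsilon_k=L/n$. In the remaining case, $\rho_k=\varepsilon_k^{1-1/p-1/q}$ with $\varepsilon_k\ge L/n$. Propositions 6 and 8 now give the three bounds.

If $q=p$, then $\zeta\le(L/n)^\gamma$ for every $\bar k$, so $e_j\lesssim(k_jL/n)^\gamma$. We may choose $k_j\ge1$ with $\sum_jk_j\le2s$. Concavity of $u\mapsto u^{2\gamma}$ gives (6). ∎

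### F. Proof of Theorem 10

Take $k_0=500C_0$. Let $\kappa_*=kL/(n\varepsilon_k)$ if $kL\le n$, and let $\kappa_*=1$ otherwise. By (5),
$$1\le\kappa_*\le k,\quad n\varepsilon_k\le kL/\kappa_*,\quad\kappa_*\varepsilon_k^\gamma\le\varepsilon_k^{1-2/q},\quad\sqrt{\kappa_*}\,\varepsilon_k^\gamma=\rho_k.\tag{9}$$
Set
$$\kappa=\max\{1,\lfloor\kappa_*/k_0\rfloor\},\quad D=\lfloor d/(2\kappa)\rfloor,\quad h=\frac k{5C_0\kappa},\quad\varepsilon_1=c\,\varepsilon_k.$$
Then $\kappa\asymp\kappa_*$ and $h\ge100$. In each case below, $k\le\sqrt d$ after a reduction, so $\log D\asymp L$. The condition on $\varepsilon_1$ in Lemma 17 then follows from (9).

Repeat each coordinate of a law from Lemma 17 exactly $\kappa$ times, and pad with zeros to dimension $d$. The new covariance has at most $k$ nonzero entries per row. By Gaussian moment bounds, Assumption 2 holds provided each $(\varepsilon,b)$-layer satisfies
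$$b\le c\min\{\varepsilon^\gamma,\ \varepsilon^{1-2/q}/\kappa\}.\tag{10}$$
By (9), the first layer satisfies (10) whenever $b_1\le c\,\varepsilon_k^\gamma$.

Averaging an estimator over $\kappa\times\kappa$ blocks gives an estimator for the original family. The Frobenius and spectral lower bounds are therefore multiplied by $\kappa$, and the $\ell_1$ bound by $\kappa^2$.

*(i)* We have $h\le\sqrt D$. Apply Lemma 17(a) with $b_1=c\,\varepsilon_k^\gamma$. The resulting bounds are
$$\kappa b_1\sqrt D\asymp\sqrt d\,\rho_k,\qquad\kappa^2b_1D\sqrt h\asymp d\sqrt k\,\rho_k.$$

*(ii)* The classes increase with $k$, and $\sqrt k\,\rho_k\gtrsim1$ at $k=\lfloor\sqrt n\rfloor$. We may therefore assume $k\le\sqrt n$. Then $k^3\le d$, so $h\le D^{1/3}$. Also $D\ge n/4$.

Apply Lemma 17(b) with $\eta=1/6$, a small constant $\varepsilon_2$, and
$$b_1=c\min\{\varepsilon_k^\gamma,\ 1/(\kappa\sqrt h)\}.$$
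Both layers satisfy (10). The error is $\gtrsim\kappa b_1\sqrt h\asymp\min\{\sqrt k\,\rho_k,1\}$.

*(iii)* Here $\kappa=1$. At $k=\lfloor d^{2\gamma/(1+2\gamma)}\rfloor$, we have $\sqrt k\,\rho_k\gtrsim\min\{1,(d/n)^\gamma\}$. We may therefore assume that $k$ is at most this value.

Then $h\le D^{1/2-\eta}$ with $\eta=1/2-2\gamma/(1+2\gamma)$, which is positive because $p<4$. Apply Lemma 17(b) with
$$\varepsilon_2=c\min\{1,d/n\},\qquad b_1=c\min\{\varepsilon_k^\gamma,\ \varepsilon_2^\gamma/\sqrt h\}.$$
Both layers satisfy (10), and $b_1\sqrt h$ has the claimed order. ∎

### G. Proof of Corollary 11

Since $1+1/(2\gamma)=(3p-4)/(2p-4)$, the stated rate is that of Theorem 10(iii). In view of Theorem 9 and the zero estimator, it remains to attain $(d/n)^\gamma$ when $n\ge Cd$.

Take a $1/4$-net of the unit sphere with at most $9^d$ points. For each $v$ in the net, estimate $\mathbb E\langle y,v\rangle^2$ by a median of $40d$ block means. By Lemma 13, with this number of blocks and $a=p/2$, all errors are $O((d/n)^\gamma)$ with probability at least $1-9^de^{-5d}$.

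Choose a symmetric matrix whose quadratic form best fits these estimates uniformly over the net. The spectral norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net, which proves the bound. ∎

### H. Proof of Theorem 12

Let $a=(L/n)^\gamma$. Put $a'=\min\{a,k^{-1/2}\}$ for the Frobenius claim and $a'=\min\{a,k^{-1}\}$ for the spectral claim. We must show errors of order $\sqrt{dk}\,a'$ and $ka'$, respectively.

*Step 1: a small threshold admits false entries.* We construct $\lambda_0\gtrsim\min\{\alpha,a\}$ with the following property. If $\lambda\le\lambda_0$, some law in $\mathcal P_{p,p}(1)$ gives
$$\|\widehat\Sigma-\Sigma^*\|_F\gtrsim\lambda_0d^{5/6}\tag{11}$$
with probability at least $1/2$.

Let $W$ have independent coordinates, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Let $x=\tau\chi W$, with $\chi$ an independent Bernoulli$(\varepsilon)$ variable. The covariance is diagonal. Since $\mathbb E\langle W,v\rangle^4\le12$ for unit $v$, the law belongs to $\mathcal P_{p,p}(1)$ if $12\varepsilon\tau^p\le1$.

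Let $M$ count the nonzero observations, and put $\varepsilon_0=L/(10n)$. If $\varepsilon\ge\varepsilon_0$, then $n\varepsilon/2\le M\le2n\varepsilon$ with probability at least $0.9$. Define
$$\varepsilon(\alpha)=\min\{1/200,\ (2\alpha)^{-p/2}/12\}.$$

*Case A: $\varepsilon(\alpha)\ge\varepsilon_0$.* Take $\varepsilon=\varepsilon(\alpha)$ and $\tau^2=2\alpha$. A pair with exactly one nonzero observation has clipped product $\alpha\operatorname{sign}(W_jW_l)$. The average of these signs over $j\ne l$ and over the $M$ observations has mean $1/9$ and variance $O(1/d)$. It exceeds $1/10$ with probability at least $0.9$. On these events,
$$\frac1{d(d-1)}\sum_{j\ne l}F_{jl}(0)\ge\alpha\binom n2^{-1}\Big(\frac{M(n-M)}{10}-\frac{M^2}2\Big)\ge0.09\,\alpha\varepsilon.$$
Set $\lambda_0=\alpha\varepsilon/25\gtrsim\min\{\alpha,a\}$. By (2), the average off-diagonal error is at least $\lambda_0$. This proves (11).

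*Case B: $\varepsilon(\alpha)<\varepsilon_0$.* Take $\varepsilon=\varepsilon_0$ and $\tau^2=(12\varepsilon_0)^{-2/p}/9$. No product is clipped, so $F_{jl}(0)$ is the sample covariance.

The columns of the data matrix take at most $2^M\le d^{1/7}$ distinct values. Hence at least $d^{13/7}-d$ ordered pairs $j\ne l$ have identical columns. For these pairs, $F_{jl}(0)\ge\varepsilon_0\tau^2/4$. Set $\lambda_0=\varepsilon_0\tau^2/8\asymp a$. Then (2) gives (11).

Since $k\le d^{1/3}$, (11) implies a Frobenius error $\gtrsim\lambda_0\sqrt{dk}$ and a spectral error $\gtrsim\lambda_0k$. The theorem follows unless
$$\lambda>\lambda_0\qquad\text{or}\qquad\alpha\le c_1a',\tag{12}$$
where $c_1$ is a small constant chosen below.

*Step 2: under (12), true entries are lost.* Let $t\in(k/4,k/2]$ be a power of two. Let $V$ be a $t\times t$ Hadamard matrix for the Frobenius claim, and the all-one matrix for the spectral claim. Let $\Delta$ be block diagonal, with $\lfloor d/(2t)\rfloor$ blocks
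$$c_2a'\begin{pmatrix}0&V\\V^T&0\end{pmatrix}$$
and zeros elsewhere. For $c_2\le1/2$, we have $\|\Delta\|_2\le1/2$.

Take $x=c_3\chi\operatorname{sign}(g)$, where $g\sim\mathcal N(0,I+\Delta)$ and $\chi$ is an independent Bernoulli$(\varphi)$ variable, with $\varphi$ a small constant. The off-diagonal covariances are proportional to $\arcsin\Delta_{jl}$. Thus $\Sigma^*$ has at most $k$ nonzero entries per row, and the nonzero off-diagonal ones have modulus $\asymp a'$.

To check the moments, write $g=g'+g''$, with $g''\sim\mathcal N(0,I/2)$ independent of $g'$. Given $g'$, a projection of $\operatorname{sign}(g)$ is a weighted sum of independent bounded variables. Its conditional mean is an odd $O(1)$-Lipschitz function of $g'$. By Hoeffding's inequality and Gaussian concentration, its fourth moment is $O(1)$. The law therefore belongs to $\mathcal P_{p,p}(k)$ for a small $c_3<1$.

Suppose $\alpha\ge4$. Then (12) gives $\lambda>\lambda_0\gtrsim a$. The only root of $F_{jl}$ is the sample covariance. By Hoeffding's inequality for U-statistics, with probability at least $0.9$, all $j\ne l$ satisfy
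$$H_{jl}\le c_2a'+C\sqrt{L/n}<\lambda.$$
The last step holds for small $c_2$ and large $n/L$, because $\gamma<1/2$. By (2), all off-diagonal estimates vanish.

Suppose $\alpha<4$. Then Case A applies, and $\lambda_0\ge c_4\alpha$ for a constant $c_4\le1$. With probability at least $0.9$, at most a fraction $20\varphi$ of the pairs contains a nonzero observation. Choose $\varphi<c_4/40$. The zero products then force
$$H_{jl}\le40\varphi\alpha<\min\{\lambda_0,\alpha\}.$$
If $\lambda>\lambda_0$, all off-diagonal estimates vanish. Otherwise (12) gives $|\widehat\Sigma_{jl}|\le\alpha\le c_1a'$.

For small $c_1$, in every case $|\widehat\Sigma_{jl}|\le|\Sigma_{jl}^*|/2$ on the off-diagonal support. That support has $\asymp dk$ entries, which gives the Frobenius bound. Testing one all-one block against constant vectors gives the spectral bound. ∎
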